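# The Minimax Regret of the Interactive Submodular Bandit with a Jaccard Product Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

In the interactive submodular bandit, a learner builds a set for each user, one item at a time, from noisy marginal gains that have RKHS norm at most $B$. The known regret bound grows with the information gain of the kernel, and it can be vacuous when past selections are compared by Jaccard similarity. We study the product of the Jaccard kernel with an arbitrary bounded item-user kernel. For $T$ rounds and $n$ items, with $T^{\Omega(1)}\le n\le T$, we show that the minimax $(1-1/e)$-regret over such kernels is $\min\{T,\sqrt B\,n^{1/4}T^{3/4},BT/\sqrt n\}$ up to logarithmic factors. For fixed $B$ and the worst $n$, this is $T^{5/6}$. The lower bound needs only $O(\log T)$ user features. The exponent also depends on the approximation factor $\alpha$. If users are served in uninterrupted sessions of announced, bounded length, it is $3/4$ for every $\alpha<1/2$ and at least $4/5$ for every $\alpha>1/2$. Our upper bounds allow unlimited computation.

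## 1 Introduction

A recommender learns what an item adds to a user's earlier items only after showing it. Chen, Krause and Karbasi [1] modeled this situation as the *interactive submodular bandit*. They assumed that the marginal gain has small norm for a kernel on items, previously selected sets and users. Their algorithm SM-UCB then has $(1-1/e)$-regret $\tilde O(B\sqrt{\gamma_TT}+\gamma_T\sqrt T)$, where $\gamma_T$ is the maximum information gain. This is a $\sqrt T$ rate when $\gamma_T$ is small.

The model needs a kernel on sets, and every experiment in [1] uses the Jaccard kernel. With polynomially many items, however, the information gain of this kernel is linear in $T$. We ask how much of the guarantee any algorithm can recover. We combine the Jaccard kernel with the item-user kernel by multiplication, because the sum used in the experiments of [1] cannot express any interaction between particular items (Section 2). We find the following.

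- **The $\sqrt T$ rate is unattainable.** With $T^\beta$ items, for any fixed $\beta\in(0,1/3)$, and $O(\log T)$ user features, every algorithm can be forced to have regret $\Omega(T^{3/4})$.
- **Sublinear regret needs no smoothness in items or users.** For fixed $B$, regret $\tilde O(T^{5/6})$ is achievable for every bounded item-user kernel and every number of items. The exponent $5/6$ is optimal.
- **A weaker benchmark changes the exponent.** For sessions of announced, bounded length, the rate $\tilde O(T^{3/4})$ is achievable below the approximation factor $1/2$ and impossible above it.

## 2 Problem Formulation

Let $\Omega$ be a set of $n$ items. User $j$ has a context $\phi_j$ and an unknown monotone submodular payoff $f_{\phi_j}$ with $f_{\phi_j}(\varnothing)=0$. Different users may have the same context. The marginal gains
$$\Delta(x|S,\phi)=f_\phi(S\cup\{x\})-f_\phi(S)$$
lie in $[0,1]$.

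Users arrive over $T\ge2$ rounds in an order fixed in advance. In each round the learner sees the user and her context, and adds a new item $x$ to her current set $S$. It then observes $y\in[-1,1]$, whose mean given the past and the action is $\Delta(x|S,\phi)$. Suppose user $j$ arrives $T_j\le n$ times and ends with the set $S_j$. The $\alpha$-regret is
$$\mathcal R^\alpha_T=\alpha\sum_j\max_{|S|\le T_j}f_{\phi_j}(S)-\mathbb E\sum_jf_{\phi_j}(S_j).$$
The benchmark of [1] is $\alpha=1-1/e$.

In general, users may be interleaved and the $T_j$ are unknown. We speak of *sessions of length at most $H$* if each user's rounds are consecutive and $T_j\le H$ is announced on arrival. This only helps the learner.

The Jaccard kernel is $J(S,S')=|S\cap S'|/|S\cup S'|$, with $J(\varnothing,\varnothing)=1$. On the triples with $x\notin S$, we assume
$$\|\Delta\|_k\le B,\qquad k\big((x,S,\phi),(x',S',\phi')\big)=k_0\big((x,\phi),(x',\phi')\big)\,J(S,S').\tag{1}$$
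Here $B\ge1$, and $k_0$ is any kernel whose diagonal is at most $1$. The learner knows $T$, $B$ and $k_0$.

Under a *sum* of item, set and user kernels, we would have $\Delta(x|S,\phi)=a(x)+b(S)+c(\phi)$. Adding two items $x,x'$ in both orders gives $b(S\cup\{x\})=b(S\cup\{x'\})$. Hence $b$ depends only on $|S|$, and one ranking of the items is optimal for all users and histories. The product (1) has no such restriction.

## 3 Main Results

All proofs are in the Appendix. We begin with the upper bound.

**Theorem 1.** *Under (1), with arbitrary interleaving and unknown $T_j$, there is an algorithm with*
$$\mathcal R^{1-1/e}_T=O\Big(\min\Big\{\sqrt B\,(n\log T)^{1/4}\,T^{3/4},\ \frac{BT}{\sqrt n}\Big\}\Big)=O\big(B^{2/3}T^{5/6}\log^{1/6}T\big).$$

For small $n$, the algorithm runs EXP4 over a finite family of predictors. For large $n$, it starts each user with a uniformly random item. Singletons are orthogonal under $J$, so any fixed item has expected gain at most $B/\sqrt n$ after a random one. Our main result shows that this combination is optimal.

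**Theorem 2.** *Fix $\alpha\in(2-\sqrt2,1]$, a range that contains $1-1/e$, and fix $\beta\in(0,1)$. Let $T$ be sufficiently large and $T^\beta\le n\le T$. There are a kernel $k_0$ and a sequence of constant-length sessions such that every algorithm has*
$$\mathcal R^\alpha_T=\Omega\Big(\min\Big\{T,\ \sqrt B\,n^{1/4}T^{3/4},\ \frac{BT}{\sqrt{n\log T}}\Big\}\Big)$$
*on some payoffs satisfying (1). The kernel $k_0$ is the product of an item kernel and a linear user kernel in dimension $O(\log T)$. All constants depend only on $\alpha$ and $\beta$.*

For $B\le T^{1/4}$, the choice $n\approx(B^2T)^{1/3}$ gives $\tilde\Omega(B^{2/3}T^{5/6})$.

The difficulty is that the learner chooses the histories, and so may try to keep all users at sets it understands. In our construction, each user profile has public *keys* and hidden *needles*. The needles look like ordinary items until the selected set itself identifies the profile. The Jaccard factor can therefore store polynomially many independent search problems, although there are only $O(\log T)$ user features.

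A smaller approximation factor allows a better exponent.

**Theorem 3.** *Under (1), with sessions of length at most $H$, for every $\varepsilon\in(0,1)$ there is an algorithm with*
$$\mathcal R_T^{(1-\varepsilon)/2}=O\big(\varepsilon^{-1/4}\sqrt{HB\log T}\;T^{3/4}\big).$$

The algorithm samples from nested pools of items. Searching a pool of size $q$ costs a factor $q$ in samples. Averaging over histories drawn from pools at least that large saves a factor of about $q$ in model complexity, so the two factors cancel. Neither the exponent $3/4$ nor the factor $1/2$ can be improved.

**Theorem 4.** *Let $B=1$ and let $T$ be sufficiently large. In each case below there are $n$, $k_0$ and sessions of length one such that every algorithm has the stated regret on some payoffs satisfying (1).*

*(a) For fixed $\alpha\in(0,1]$: $\mathcal R^\alpha_T=\Omega(T^{3/4})$.*

*(b) For fixed $\alpha\in(1/2,1]$: $\mathcal R^\alpha_T=\Omega(T^{4/5})$.*

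We compare these results with the two closest guarantees.

**SM-UCB** [1]. By Lemma 1 below, the Gram matrix of $J$ on sets of a fixed size dominates a constant multiple of the identity. Thus $\gamma_T=\Omega(T)$ whenever $n\ge T^\beta$ and $k_0$ has unit diagonal. The theorem of [1] is then vacuous, and our lower bounds do not contradict it.

**Dimension-free contextual bandits** [2, 3]. For $n$ actions and constant norm, these works give regret $O(\sqrt n\,T^{3/4})$, and [2] gives the lower bound $\Omega(n^{1/4}T^{3/4})$. The upper bound transfers to our problem through the reduction in [1], and Theorem 1 improves it. Theorem 4(a) is essentially the construction of [2]. Used directly as a payoff function, that construction gives nothing beyond $T^{3/4}$, because under (1) its squared norm is multiplied by about $n$.

## 4 Discussion

Fix $B$ and take the worst case over $n$ and $k_0$. For sessions of length at most a large enough constant (depending on $\alpha$), the exponents are as follows.

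| Approximation factor | Exponent of $T$ |
|---|---|
| $0<\alpha<1/2$ | $3/4$ |
| $1/2<\alpha\le2-\sqrt2$ | between $4/5$ and $5/6$ |
| $2-\sqrt2<\alpha\le1-1/e$ | $5/6$ |

The last row also holds in the general arrival model. We have not determined the exponent for $\alpha\in[1/2,2-\sqrt2]$. We do not know whether Theorem 3 extends to interleaved users, or whether efficient algorithms attain these rates.

## 5 Related Work

SM-UCB builds on the contextual Gaussian process bandit of Krause and Ong [4], who discuss both sums and products of kernels. Narang et al. [5] extend it beyond submodular objectives, with bounds in terms of an effective dimension. Ma and Scarlett [6] prove lower bounds in terms of $\gamma_T$ for ordinary kernel bandits. Foster and Rakhlin [7] and Tajdini et al. [8] study submodular bandits in which a whole set is played in each round.

Several ingredients come from earlier work. A hard function with three kinds of items and ratio $2-\sqrt2$ underlies the streaming lower bound of Huang et al. [9], and Step 1 in the proof of Theorem 2 is a variant of that idea. The same constant appears in consistent maximization [10]. Planting many sets with small intersections follows Balcan and Harvey [11]. Experts that guess the mistakes of an online learner are due to Ben-David et al. [12], and were combined with EXP4 [13] in [14]. Theorem 3 uses thresholding [15], sampling and filtering [16], and defensive forecasting [17].

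To our knowledge, the exponent $5/6$, the transition at $\alpha=1/2$, and the low-norm Jaccard representation of the hard payoffs are new.

# Appendix

### Four lemmas

Let $\Psi(x,S,\phi)$ be the feature map of $k$, extended by $0$ when $x\in S$. Then $\Delta=\langle\theta,\Psi\rangle$ with $\|\theta\|\le B$. We write $S+x$ for $S\cup\{x\}$, and define
$$\chi_{U,\lambda}(S)=1\{U\subseteq S\}\,\lambda^{|S|-|U|},\qquad \mu_U(\lambda)=|U|\,(\lambda(1-\lambda))^{|U|-1}.$$

**Lemma 1.** *We have*
$$J(S,S')=1\{S=S'=\varnothing\}+\sum_{U\ne\varnothing}\int_0^1\chi_{U,\lambda}(S)\,\chi_{U,\lambda}(S')\,\mu_U(\lambda)\,d\lambda.$$
*Consequently, the function $c\,1\{S=\varnothing\}+\sum_{U\neq\varnothing}\int g_U(\lambda)\chi_{U,\lambda}(S)\,d\lambda$ has squared $J$-norm at most $c^2+\sum_U\int g_U^2/\mu_U$. In particular, $\|\lambda^{|S|}\|_J^2\le1+n\lambda$ for $0<\lambda\le1$.*

*Proof.* Let $I=|S\cap S'|$. The case $I=0$ is immediate. Otherwise $J=\int_0^1I\lambda^{|S|+|S'|-I-1}d\lambda$. Substitute
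$$I=\sum_{\varnothing\ne U\subseteq S\cap S'}|U|(1-\lambda)^{|U|-1}\lambda^{I-|U|},$$
which is the formula for a binomial mean. The resulting identity exhibits a feature map, and this gives the norm bound. Finally, $\lambda^{|S|}=1\{S=\varnothing\}+\sum_{x\in\Omega}\int_0^\lambda\chi_{\{x\},\lambda'}(S)\,d\lambda'$. ∎

**Lemma 2.** *If a nonempty random set $Y$ contains each item with probability at most $\pi$, then $\|\mathbb E\,\Psi(x,Y,\phi)\|^2\le\pi$.*

*Proof.* Let $Y'$ be an independent copy. The left side is at most $\mathbb EJ(Y,Y')\le\mathbb E[|Y\cap Y'|/|Y'|]\le\pi$. ∎

**Lemma 3.** *Suppose at most $N$ vectors $u_i$ with $\|u_i\|^2\le\nu$ arrive online, and let $\delta>0$. There is an online predictor that knows $\theta$ and predicts every $\langle\theta,u_i\rangle$ within $\delta$; call it the informed predictor. There is also a family of at most $(2N+1)^{B^2\nu/\delta^2}$ online predictors, independent of $\theta$, such that on every sequence some member makes the same predictions as the informed one.*

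*Proof.* The informed predictor starts with $\hat\theta=0$. On receiving $u_i$, and as long as $|\langle\theta-\hat\theta,u_i\rangle|>\delta$, it adds $\pm(\delta/\nu)u_i$ to $\hat\theta$, using the sign of $\langle\theta-\hat\theta,u_i\rangle$. It then outputs $\langle\hat\theta,u_i\rangle$. Each update lowers $\|\theta-\hat\theta\|^2$ by at least $\delta^2/\nu$, so there are at most $B^2\nu/\delta^2$ updates. The family has one member for each list of at most that many (index, sign) pairs. ∎

For the last lemma, users belong to $M$ *profiles*, each occupying at most $T/M$ rounds. Profile $j$ has a hidden label $\omega_j$, and the labels are independent and uniform over $q$ values. On every triple $z=(x,S,\phi)$ that can be played, the feedback is $\pm1$ with mean
$$\Delta_0(z)+\sum_jD_{j,\omega_j}(z)\in[0,1/2],\qquad\text{where }|D_{j,\xi}|\le\delta'\le1/2.$$
Each such $z$ *probes* a fixed set of at most $\Gamma$ pairs $(j,\xi)$, and $D_{j,\xi}(z)=0$ for all other pairs. A *hit* is a round of some profile $j$ that probes $(j,\omega_j)$.

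**Lemma 4.** *If $q\ge9\Gamma/\varepsilon^2$ and $\delta'^2T\le\varepsilon^3Mq/(27\Gamma)$, every algorithm makes at most $\varepsilon T$ hits in expectation.*

*Proof.* Put $L=3\Gamma T/(\varepsilon M)$. Let $\sigma_j$ be the last round up to which pairs $(j,\cdot)$ have been probed at most $L$ times in total. At most $\Gamma T/L=\varepsilon M/3$ profiles have $\sigma_j<T$, and they contribute at most $\varepsilon T/3$ hits. Any other profile contributes at most $\min\{V_j,T/M\}$, where $V_j$ counts the rounds up to $\sigma_j$ that probe $(j,\omega_j)$.

Let $\mathbb P'$ be the law obtained by deleting $D_{j,\omega_j}$ from the mean. Under $\mathbb P'$ the transcript is independent of $\omega_j$, so $\mathbb E'V_j\le L/q$.

The divergence of a sign with mean $\mu'$ from a sign with mean $\mu\in[0,1/2]$ is at most $(\mu-\mu')^2/(1-\mu^2)\le2(\mu-\mu')^2$. The event $\{t\le\sigma_j\}$ is decided before the feedback of round $t$. By the chain rule, the joint laws of the labels and the transcript up to $\sigma_j$ satisfy $\mathrm{KL}(\mathbb P'\|\mathbb P)\le2\delta'^2L/q$. Pinsker's inequality gives
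$$\mathbb E\min\{V_j,T/M\}\le\frac Lq+\frac TM\,\delta'\sqrt{L/q}\le\frac{2\varepsilon T}{3M}.$$
Summing over $j$ proves the lemma. ∎

In both lower bounds, rounds left over by divisibility go to users with zero features and zero payoff.

### Proof of Theorem 1

*Many items.* Give each user a uniformly random first item $z$, and continue arbitrarily. If $O$ is her optimal set, then $f(O)\le f(\{z\})+\sum_{x\in O}\Delta(x|\{z\})$. By Lemma 2, each summand has expectation at most $B/\sqrt n$. The regret is at most $BT/\sqrt n$, even for $\alpha=1$.

*Few items.* We may assume $n\le T$, since otherwise the first bound is at least of order $T$. The appendix of [1] proves that, for any sequence of actions, the realized $(1-1/e)$-regret is at most
$$\sum_{t\le T}\Big(\max_x\Delta(x|S_t,\phi_t)-\Delta(x_t|S_t,\phi_t)\Big).\tag{2}$$
Here $x_t$, $S_t$ and $\phi_t$ are the item, current set and context of round $t$.

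In each round, feed the $n$ vectors $\Psi(x,S_t,\phi_t)$ to the family $\mathcal E$ of Lemma 3, with $\nu=1$ and $N=nT$. Each member recommends the available item with the largest prediction. Run EXP4 on these recommendations with loss $(1-y)/2$. That is, keep exponential weights $Q_t$ with rate $\eta$ on the importance-weighted losses $\hat\ell_t$. On every path, and for every $e\in\mathcal E$,
$$\sum_t\langle Q_t,\hat\ell_t\rangle-\sum_t\hat\ell_t(e)\le\frac{\ln|\mathcal E|}\eta+\frac\eta2\sum_t\langle Q_t,\hat\ell_t^2\rangle.$$

Take $e$ to be the member that agrees with the informed predictor. This member is random, but its recommendation is determined before $x_t$ is drawn, so $\hat\ell_t(e)$ is conditionally unbiased. That recommendation is within $2\delta$ of the best item. Also $\mathbb E\langle Q_t,\hat\ell_t^2\rangle\le n$. After tuning $\eta$, the expectation of (2) is at most
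$$2\delta T+\frac{2B}\delta\sqrt{2nT\ln(2nT+1)}.$$
Optimizing $\delta$ gives the first bound. The algorithm uses whichever method has the smaller bound. The last claim follows from $\min\{a,b\}\le a^{2/3}b^{1/3}$. ∎

### Proof of Theorem 2

Let $r=\lceil2/\beta\rceil$, and let $K$ be a large constant depending on $\alpha$ and $r$. Put
$$K'=\lceil\sqrt K\rceil,\qquad h=K+K'+2r,\qquad R=K^2,\qquad \ell=\lceil\sqrt2K\rceil.$$
Sessions will have length $h$. Below, $o(1)$ refers to $K\to\infty$, and constants in $O(\cdot)$ may depend on $K$.

**Step 1: a function of three counts.** Call a function of integer variables *tame* if it is nonnegative and, for each variable, its decrease under a unit increment is nonnegative and nonincreasing in all variables.

Define $u(0)=K+\ell$ and $u(b)-u(b+1)=\min\{1,u(b)/K\}$. Thus $u(b)=K+\ell-b$ for $b\le\ell$. Let
$$D(b)=\frac1K\sum_{i\ge b}(\ell-i)_+,\qquad W=u+D.$$
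The functions $u,D,W$ are tame. Moreover,
$$W(b)-W(b+1)=u(b)/K,\qquad W(0)=(2+\sqrt2+o(1))K.$$
For $0\le a\le K+r$ and $b\ge0$, set
$$L_1(a,b)=\frac{K+r-a}K\,u(b+r),\qquad L_0(a,b)=\begin{cases}W(a+b),&a\le r,\\ L_1(a,b)+D(b+r),&a\ge r.\end{cases}$$
The two cases agree at $a=r$.

The function $L_1$ is tame. So is $L_0$: its decrease in $a$ is $u(b+\min\{a,r\})/K$, and it is nonincreasing and convex in $b$. Their difference is
$$E(a,b)=L_0-L_1=D(b+r)+\frac1K\sum_{a\le i<r}\big(u(b+i)-u(b+r)\big).$$
It lies in $[0,W(0)]$. It is nonincreasing in $a$, and also in $b$ because $u$ is convex.

With $\kappa=W(0)/K'$ and $0\le c\le K'+r$, define
$$L(a,b,c)=L_0(a,b)-\frac{(c-r)_+}{K'}E(a,b)+\kappa\,(r-c)_+.$$
For fixed $c$, this is a convex combination of $L_0$ and $L_1$ plus a nonnegative constant. Its decrease in $c$ is $\kappa$ for $c<r$ and $E/K'\le\kappa$ afterwards. Hence $L$ is tame. We record three facts:
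$$L(a,b,c)=W(a+b)+\kappa(r-c)\qquad\text{if }a,c\le r,\tag{3}$$
$$L(0,0,0)=(2+\sqrt2+o(1))K,\qquad L(K+r,\,b,\,K'+r)=0,\tag{4}$$
$$L(a,b,c)\ge u(h+r)=(\sqrt2-o(1))K\qquad\text{if }a\le r,\ b\le h.\tag{5}$$

**Step 2: keys and needles.** Choose a prime $q\in[n/(2h),n/h]$. For large $T$ we have $q>h$ and $q^r\ge T$. Let $\Omega$ consist of $[h]\times\mathbb F_q$ and $n-hq$ further items. Items whose first coordinate is at most $K'+r$ are *keys*.

For some $M\le T$ chosen later, give the profiles distinct polynomials $P_1,\dots,P_M$ over $\mathbb F_q$ of degree at most $r$ and with zero constant term. Put
$$Z_j=\{(i,P_j(i)):i\le K'+r\},\qquad N_{j,\xi}=\{(i,P_j(i)+\xi):K'+r<i\le h\}.$$
The *needles* of profile $j$ are $N_j=N_{j,\omega_j}$, where $\omega_j\in\mathbb F_q$ is its hidden label. Any $r+1$ elements of $Z_j$, or of $N_{j,\xi}$, determine $j$.

With $\zeta(A)=(1-|A|/R)_+$, define
$$\Lambda_j(A)=\zeta(A)\,L\big(|A\cap N_j|,\,|A\setminus N_j|,\,|A\cap Z_j|\big)+\zeta(A)^2.$$
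Tameness makes the factor $L(\cdots)$ a nonnegative, nonincreasing, supermodular set function. The same holds for $\zeta$, and these properties are preserved by products.

At every $A$ with $|A|<R$, the decreases and second differences of $\zeta^2$ are at least $R^{-2}$. Therefore $\Lambda_j$ stays nonincreasing and supermodular under any perturbation that is at most $1/(4R^2)$ in absolute value and vanishes for $|A|\ge R$.

**Step 3: few user features.** Write $\Lambda_j=G_0+\sum_{z\in Z_j}G_z+G_j$, where
$$G_0(A)=\zeta(A)\big(W(|A|)+\kappa r\big)+\zeta(A)^2,\qquad G_z(A)=-\kappa\,\zeta(A)\,1\{z\in A\}.$$
By (3), $G_j(A)=0$ unless $|A\cap Z_j|>r$ or $|A\cap N_j|>r$.

Let $\iota$ range over $0$, the keys and the profiles. Every $G_\iota$ is $O(1)$ and vanishes for $|A|\ge R$. At any given $A$, at most $1+R+2^R$ of them are nonzero.

Choose unit vectors $v_\iota\in\mathbb R^p$ whose pairwise inner products are at most $\rho$ in absolute value. Normalized random sign vectors achieve this with $p=O(\rho^{-2}\log T)$. Set
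$$\phi_j=v_0+\sum_{z\in Z_j}v_z+v_j,\qquad\tilde\Lambda_\phi=\sum_\iota\langle\phi,v_\iota\rangle G_\iota.$$
Then $|\tilde\Lambda_{\phi_j}-\Lambda_j|=O(\rho)$ everywhere. For a small enough constant $\rho$, Step 2 shows that $F_j=\tilde\Lambda_{\phi_j}(\varnothing)-\tilde\Lambda_{\phi_j}$ is monotone and submodular.

Fix a smooth probability density $\gamma$ with compact support in $(0,1/K)$. Form $\tilde S$ by drawing $\lambda\sim\gamma$ and deleting each element of $S$ independently with probability $\lambda$. The payoff of profile $j$ is
$$f_{\phi_j}(S)=\delta\,\mathbb EF_j(\tilde S),$$
with $\delta$ chosen later. It is monotone and submodular. By submodularity and monotonicity of $F_j$, it lies between $(1-1/K)\delta F_j(S)$ and $\delta F_j(S)$. Thus (4) and (5) give $f_{\phi_j}\le4K\delta$ and
$$\begin{aligned}f_{\phi_j}(Z_j\cup N_j)&\ge(2+\sqrt2-o(1))K\delta,\\ f_{\phi_j}(S)&\le(2+o(1))K\delta\qquad\text{if }|S|\le h\text{ and }|S\cap N_j|\le r.\end{aligned}\tag{6}$$
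Note that $|Z_j\cup N_j|=h$.

**Step 4: the norm.** Give item $x$ the features $(1,e_x,v_x)$, where $e_x$ is a standard basis vector and $v_x=0$ if $x$ is not a key. Let $k_0$ be the product of the linear item and user kernels, divided by a constant so that its diagonal is at most $1$. It does not depend on the hidden labels. We claim that
$$\|\Delta\|_k^2=O\big(\delta^2(M+np)\big).\tag{7}$$

Each $G_j(A)$ depends only on $|A|$ and $A\cap(Z_j\cup N_j)$. Möbius inversion in the second argument writes it as a sum of at most $2^h$ terms
$$1\{U\subseteq A\}\,w_U(|A|),\qquad U\subseteq Z_j\cup N_j,$$
where $w_U$ is $O(1)$ and vanishes from $R$ on. Only sets $U$ with more than $r$ elements in $Z_j$ or in $N_j$ occur, so $U$ determines $j$. The functions $G_0$ and $G_z$ are single terms of the same form, with $U=\varnothing$ and $U=\{z\}$. Altogether there are $O(M+n)$ terms, and their sets $U$ are distinct.

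When $x\notin A$ is added, such a term decreases by
$$1\{U\subseteq A\}\big(w_U(|A|)-w_U(|A|+1)\big)-\sum_{z\in U}1\{x=z\}\,1\{U\setminus\{z\}\subseteq A\}\,w_U(|A|+1).$$
We also have $\Delta(x|S,\phi)=\delta\,\mathbb E\big[(1-\lambda)\big(\tilde\Lambda_\phi(\tilde S)-\tilde\Lambda_\phi(\tilde S+x)\big)\big]$. So $\Delta/\delta$ is a sum of $O(M+n)$ products of three factors:

- a user factor $\langle\phi,v_\iota\rangle$;
- an item factor, either $1$ or $1\{x=z\}$;
- a set factor $\mathbb E[(1-\lambda)1\{V\subseteq\tilde S\}w(|\tilde S|)]$, where $V=U$ or $V=U\setminus\{z\}$ respectively, and $w$ is $O(1)$ and vanishes from $R$ on.

With $s=|S|-|V|$, the set factor equals
$$1\{V\subseteq S\}\sum_{i=0}^{R}w(|V|+i)\int\gamma(\lambda)(1-\lambda)^{1+|V|+i}\binom si\lambda^{s-i}\,d\lambda.$$
Now $\binom si\lambda^{s-i}=\frac1{i!}\frac{d^i}{d\lambda^i}\lambda^s$. Integrating by parts turns the set factor into $\int g(\lambda)\chi_{V,\lambda}(S)\,d\lambda$, where $g$ is $O(1)$ and vanishes outside the support of $\gamma$. By Lemma 1, it has a coefficient vector of squared norm $O(1)$ if $V\ne\varnothing$, and $O(n)$ if $V=\varnothing$.

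The products with $V\ne\varnothing$ have pairwise orthogonal coefficient vectors, since any two differ in $V$ or in the item factor. Their sum has squared norm $O(M+n)$.

Because $r\ge1$, the products with $V=\varnothing$ come only from $G_0$ and the $G_z$. The one from $G_0$ has squared norm $O(n)$. Those from the $G_z$ share one set factor, and their other factors sum to $\langle\phi,v_x\rangle$. The coefficient matrix of this bilinear form is the $p\times p$ identity, so their sum has squared norm $O(np)$. This proves (7).

**Step 5: the regret.** Let
$$\delta_0=\min\Big\{1,\ \sqrt B\,(n/T)^{1/4},\ \frac B{\sqrt{n\log T}}\Big\},\qquad M=\lceil\delta_0^2T/n\rceil,\qquad\delta=c_0\delta_0.$$
We have $\delta_0^2M\le2B^2$ and $\delta_0^2np=O(B^2)$. For a small enough constant $c_0$, (7) gives $\|\Delta\|_k\le B$, and all gains are at most $1/2$.

Give each profile $\lfloor T/(hM)\rfloor$ users, each with one session of length $h$, and use $\pm1$ feedback. Since $M\le T^{1-\beta}+1$, there are at least $T/(2h)$ such sessions for large $T$.

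Say that $(x,S,\phi)$ probes $(j,\xi)$ if $S+x$ meets $N_{j,\xi}$ and contains more than $r$ elements of $Z_j$ or more than $r$ elements of $N_{j,\xi}$. Since $|S+x|\le h$, at most $2^h$ profiles are involved, each with at most $h$ labels. So we may take $\Gamma=h2^h$.

Let $\Delta_0$ be the gain obtained by replacing every $N_j$ by $\varnothing$. The label $\omega_j$ affects only $G_j$. If $(j,\omega_j)$ is not probed, the replacement leaves $G_j$ unchanged on all subsets of $S+x$. The gains therefore have the form required by Lemma 4, with $\delta'=O(\delta)$. Also $\delta^2T\le2hc_0^2Mq$. For any constant $\varepsilon>0$, small $c_0$ and large $T$ thus give at most $\varepsilon T$ hits in expectation.

A session without a hit ends with at most $r$ of its needles. Since $\alpha(2+\sqrt2)>2$, (6) shows that for large $K$ such a session has $\alpha$-regret at least $\delta$. Any other session has $\alpha$-regret at least $-4K\delta$. The regret, averaged over the labels, is at least
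$$\frac{\delta T}{2h}-(4K+1)\,\delta\,\varepsilon T.$$
With $\varepsilon=1/(4h(4K+1))$, this is $\Omega(\delta_0T)$. Some choice of labels attains the average. ∎

### Proof of Theorem 3

If $n>T$, the first method in Theorem 1 has regret at most $\min\{T,B\sqrt T\}\le\sqrt B\,T^{3/4}$. So assume $n\le T$, and put
$$\delta=\Big(\frac{H^2B^2\log^2T}{\varepsilon T}\Big)^{1/4}.$$
We prove the bound $O(\delta T)$, and may assume $\delta\le1/6$.

**Plans.** A *plan* for a session of length $h$ consists of a multiple $\tau\in[0,2]$ of $\delta$, a set $\hat S$ of size $h$, and pools
$$\Omega=X_0\supseteq X_1\supseteq\dots\supseteq X_{r-1}\supsetneq X_r=\varnothing,\qquad 1\le r\le h.$$
Let $z_0,\dots,z_{r-1}$ be independent, with $z_i$ uniform on $X_i$. For $1\le i\le r$, put
$$Y_i=\{z_1,\dots,z_{i-1}\},\qquad g_i(x)=\mathbb E\Delta(x|Y_i),\qquad g_i^+(x)=\mathbb E\Delta(x|Y_i+z_0)\le g_i(x).$$
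The plan is *correct* for $f$ if $f(\hat S)\ge h(\tau-\delta)$, and $g_i(x)\le\tau$ whenever $x\in X_{i-1}\setminus X_i$.

Every normalized monotone submodular $f$ with gains at most $1$ has a correct plan. Take $\hat S$ optimal, round $f(\hat S)/h$ up to a multiple $\tau$ of $\delta$, and put $X_i=\{x\in X_{i-1}:g_i(x)>\tau\}$ until a pool is empty. If $X_h$ were nonempty, then $\mathbb Ef(\{z_1,\dots,z_h\})>h\tau\ge f(\hat S)$, which is impossible.

**Playing a plan.** With probability $1-\varepsilon$, play $\hat S$ or $Y_r+z_0$, each equally likely. With probability $\varepsilon$, run an *audit*, choosing $i$ uniformly from $\{0,\dots,H\}$:

- If $i=0$, play $\hat S$. The score is $\big(h(\tau-\delta)-\sum y\big)/H$, where the sum is the session's total feedback.
- If $1\le i\le r$, play $Y_i$ and then an independent uniform $x\in X_{i-1}$. The score is $y-\tau$, where $y$ is the feedback for $x$. If $x\in Y_i$, skip $x$ and take $y=0$.
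- If $i>r$, there is no score.

Unused rounds are filled arbitrarily. All scores lie in $[-3,3]$.

**Choosing a plan.** A pair $(i,x)$ with $x\in X_{i-1}\setminus X_i$ has *class* $s$ if $2^s\le|X_{i-1}|<2^{s+1}$. For such a pair, $g_i^+(x)=\langle\theta,u_{i,x}\rangle$ with $u_{i,x}=\mathbb E\Psi(x,Y_i+z_0,\phi)$. The pools are nested, so Lemma 2 gives $\|u_{i,x}\|^2\le H2^{-s}$.

For each class with $2^s\le HB^2/\delta^2$, feed the vectors $u_{i,x}$ of the chosen plans to a family $\mathcal E_s$ from Lemma 3, with $\nu=H2^{-s}$ and $N=nT$. Each member of $\mathcal E_s$ is a bettor with initial wealth $1/|\mathcal E_s|$. It bets on an audited pair of class $s$ if its prediction for that pair is at least $\tau+10\delta$. One further bettor has initial wealth $1$ and bets on all audits with $i=0$. A bet multiplies wealth by $1+\delta\cdot\text{score}$. The total initial wealth is at most $G=2+\log_2n$.

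Given the past and a plan, the expected change in total wealth is affine in $f$. It is nonpositive if the plan is correct for $f$. There are finitely many plans, and the functions $f$ above form a polytope. By the minimax theorem, some distribution over plans makes the expected change nonpositive for all $f$. The algorithm draws its plan from this distribution. The expected final wealth is therefore at most $G$.

**Analysis.** Consider the member of $\mathcal E_s$ that agrees with the informed predictor. Jensen's inequality and the bound $\ln(1+v)\ge v-v^2$ for $|v|\le1/2$ give
$$\delta\,\mathbb E\sum_{\text{its bets}}(\text{score}-9\delta)\le\ln G+\ln|\mathcal E_s|=O\big(HB^22^{-s}\delta^{-2}\log T\big).$$
The pairs on which it would bet are determined before the audit is drawn. On each of them $g_i(x)\ge g_i^+(x)\ge\tau+9\delta$, so each summand has nonnegative conditional mean. They include all pairs of class $s$ with $g_i^+(x)\ge\tau+11\delta$. Each pair of class $s$ is audited with probability at least $\varepsilon/((H+1)2^{s+1})$.

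In the classes without bettors, $g_i^+(x)\le B\sqrt{H2^{-s}}<\delta$. Summing over all classes gives
$$\mathbb E\sum_{\text{sessions}}\ \sum_{(i,x)}\big(g_i^+(x)-\tau-11\delta\big)_+=O\Big(\frac{H^2B^2\log^2T}{\varepsilon\delta^3}\Big)=O(\delta T).\tag{8}$$
The squared score of the further bettor is at most $9h/H$. The same argument gives
$$\mathbb E\sum_{\text{sessions}}\big(h(\tau-10\delta)-f(\hat S)\big)\le\frac{H(H+1)\ln G}{\varepsilon\delta}=O(\delta T).\tag{9}$$

Let $O$ be the optimal set of a session. Each $x\in O$ lies in exactly one $X_{i-1}\setminus X_i$, and $\mathbb E\Delta(x|Y_r+z_0)\le g_i^+(x)$ for that $i$. Hence, given the plan,
$$f(O)\le\mathbb Ef(Y_r+z_0)+h(\tau+11\delta)+\sum_{(i,x)}\big(g_i^+(x)-\tau-11\delta\big)_+.$$
By (8) and (9), the sum of the optima is at most $\mathbb E\sum\big(f(Y_r+z_0)+f(\hat S)\big)+O(\delta T)$. The algorithm earns at least $(1-\varepsilon)/2$ times this expectation. ∎

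### Proof of Theorem 4

There are $M$ profiles with $\lfloor T/M\rfloor$ users each, and every user arrives once. Item $x$ has features $(1,e_x)/\sqrt2$, profile $j$ has features $(1,e_j)/\sqrt2$, and $k_0$ is the product of the two linear kernels. The label $\omega_j$ is a uniformly random item. Playing $x$ for profile $j$ probes only $(j,x)$, so we use Lemma 4 with $\Gamma=1$, $q=n$ and $\delta'=\delta$. Below, $\varepsilon$ is small in terms of $\alpha$, and $c_0$ is small in terms of $\varepsilon$.

**(a)** Let $f_{\phi_j}(S)=\delta\,1\{\omega_j\in S\}$, with $n=\lceil9/\varepsilon^2\rceil$, $M=\lceil\sqrt T\rceil$ and $\delta=c_0T^{-1/4}$. Lemma 1 with $\lambda=1$ gives $\|\Delta\|_k^2\le4\delta^2M(n+1)\le1$. By Lemma 4, the expected reward is at most $\varepsilon\delta T$. The optima sum to at least $\delta T/2$, so the regret is $\Omega(T^{3/4})$.

**(b)** Let $n=\lceil T^{2/5}\rceil$, $M=\lceil T^{1/5}\rceil$, $\delta=c_0T^{-1/5}$ and $\vartheta=n^{-1/2}\le\varepsilon$. Put $b(0)=1$, and for $s\ge1$ put
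$$b(s)=\varepsilon^{s-1},\qquad w(s)=\frac1\vartheta\int_0^\vartheta\lambda^{s-1}d\lambda\le b(s).$$
Define
$$f_{\phi_j}(S)=\delta\sum_{s<|S|}b(s)+\delta(1-\varepsilon)\,1\{\omega_j\in S\}\,w(|S|).$$
For $x\notin S$ and $s=|S|$,
$$\frac{\Delta(x|S,\phi_j)}\delta=b(s)+(1-\varepsilon)\Big[1\{x=\omega_j\}\,w(s+1)-1\{\omega_j\in S\}\big(w(s)-w(s+1)\big)\Big].$$
For $x=\omega_j$ this is positive and nonincreasing in $s$. For $x\ne\omega_j$ it lies in $[b(s+1),b(s)]$. So the payoff is monotone and submodular.

Lemma 1 bounds the three set functions that appear:

- $b(|S|)=1\{S=\varnothing\}+\varepsilon^{-1}\sum_x\int_0^\varepsilon\chi_{\{x\},\lambda}(S)\,d\lambda$ has squared norm at most $1+n/\varepsilon$.
- $w(|S|+1)$ is an average of functions $\lambda^{|S|}$ with $\lambda\le\vartheta$, so its squared norm is at most $1+\sqrt n$.
- The last one equals $\vartheta^{-1}\int_0^\vartheta(1-\lambda)\chi_{\{\omega_j\},\lambda}(S)\,d\lambda$, so its squared norm is at most $\sqrt n$.

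These terms use distinct item-user coordinates. Hence
$$\|\Delta\|_k^2\le4\delta^2\big(1+n/\varepsilon+M(1+2\sqrt n)\big)\le1.$$

Since $\delta^2T\le c_0^2Mn$, Lemma 4 allows at most $\varepsilon T$ hits in expectation. The item $\omega_j$ is worth $(2-\varepsilon)\delta$ and every other item is worth $\delta$. At least $T/2$ rounds belong to the profiles, so the regret averaged over the labels is at least
$$\big(\alpha(2-\varepsilon)-1\big)\frac{\delta T}2-\varepsilon\delta T.$$
For $\alpha>1/2$ and small $\varepsilon$, this is $\Omega(T^{4/5})$. ∎
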